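# A dimension-free path-following method and sharp central-path error bounds for semidefinite linear complementarity problems with positive transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the central path of semidefinite linear complementarity problems whose transformation preserves the semidefinite cone, without being necessarily monotone, and whose constant term has a positive semidefinite Hermitian part. With complex data, the equation of the center $X(\eta)$ is the matrix Dyson equation. We give a full-step method of higher order that halves $\eta$ at every iteration. For normalized data and a fixed proximity threshold, it reaches a small $\eta$ with $O(\log^2(1/\eta))$ linear systems, whatever the matrix order $n$.

For sums of two-sided transformations with Hermitian coefficients and a skew-Hermitian constant term, we use the Nesterov–Todd scaling to prove that $\eta\operatorname{Re}X(\eta)$ converges at the rate $\eta^{1/n}$. The rate is $\eta^{2/(n+1)}$ when the constant term vanishes. Both exponents are best possible, and the constants are explicit for integer coefficients. This supplies the regularity estimates for matrix-valued semicircular elements that Hoffmann, Mai and Speicher left open. For rational coefficients, it follows that the limit of the path of the homogeneous problem, and the spectral distribution function at a rational point, can be computed to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.

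**Keywords:** semidefinite linear complementarity, central path, Nesterov–Todd scaling, matrix Dyson equation, error bound, polynomial complexity.

## 1. Introduction

Write $S^n$ for the real symmetric matrices of order $n$. A linear map $L:S^n\to S^n$ and a matrix $Q\in S^n$ define the semidefinite linear complementarity problem (SDLCP)

$$X\succeq0,\qquad Y=L(X)+Q\succeq0,\qquad X\bullet Y=0. \tag{1}$$

The interior-point theory of (1) was founded by Kojima, Shindoh and Hara [15] under the assumption that $L$ is monotone. In that setting, Achache and Tabchouche [1] showed that full Nesterov–Todd (NT) steps [22] allow the barrier parameter to be multiplied by $1-\theta$, with $\theta=(6/(23n))^{1/2}$. Their experiments suggest that there is room for much more: the method still converges when the initial barrier parameter is lowered by a factor of a thousand.

Their two test problems share a property that their analysis does not use. Once $X$ and $Y$ are exchanged, the constant term is positive definite and the transformation is *positive*, which means that it maps the semidefinite cone into itself (see Section 4). We take positivity as the hypothesis and drop monotonicity. The main examples are the sums of two-sided transformations

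$$L(X)=\sum_{a=1}^m A_aXA_a,\qquad A_a=A_a^*. \tag{2}$$

Already $A_1=\operatorname{Diag}(1,-1)$ gives a nonmonotone map.

If $L$ is positive and $Q\succeq0$, then $X=0$ solves (1). The other solutions are those of the homogeneous problem obtained by compression to $\ker Q$. The objects of interest are therefore the centers and the particular solution that they select. After a rescaling, the centers satisfy

$$X^{-1}=L(X)+Q+\eta I,\qquad\eta>0. \tag{3}$$

For $Q=0$, this is a regularized operator scaling equation [10, 9]. For $Q=iA_0$ with $A_0$ Hermitian, it is the matrix Dyson equation [2, 11]. It then determines the spectral distribution $\nu$ of $A_0\otimes1+\sum_aA_a\otimes s_a$, where the $s_a$ are free semicircular elements.

Helton, Rashidi Far and Speicher [11] proved that (3) has a unique solution with positive definite Hermitian part. They also showed that Newton's method may converge to a wrong root. Local quadratic convergence of Newton's method appears in [5], and continuation in $\eta$ has been used in computations [6]. Kunisky [17] expressed the extreme edges of the spectrum as semidefinite programs. For operator scaling, a running time polynomial in the input size and $\log(1/\epsilon)$ was obtained in [3].

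Less is known about the end of the path. Hoffmann, Mai and Speicher [12] use it to compute noncommutative ranks, with an exponential bound on the number of steps. They point out that an estimate $\nu(\{0<|x|\le r\})\le cr^\beta$ holds for abstract reasons [19, 23], but that no general bounds on $c$ or $\beta$ are available. Krüger and Renfrew [16] determined the exponent for variance profiles, that is, for the diagonal version of (3). Kargin [14] characterized the homogeneous data that produce no singularity at the origin.

We prove the following.

1. For every positive $L$ and every $Q$ with $Q+Q^*\succeq0$, the path (3) can be followed with $\theta=1/2$. An iteration needs one factorization and logarithmically many solves, and neither count depends on $n$ (Theorem 1).
2. For $L$ as in (2) and $Q=iA_0$, the worst exponent in order $n$ is $\beta=1/n$. It is $\beta=2/(n+1)$ when $A_0=0$. For integer coefficients and $r\le1$, one may take $c=4\sum_a\|A_a\|_F^2$ in the latter case (Theorems 2 and 3, and Section 4). By contrast, the exponent in an error bound for linear matrix inequalities can be exponentially small in $n$ [24].
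3. For (2) with integer coefficients and $Q=0$, the method comes within *distance* $\epsilon$ of a solution of (1) that maximizes $\operatorname{rank}X-\operatorname{rank}Y$. For rational $A_0,\dots,A_m$, it also evaluates the distribution function of $\nu$ at any rational point, including the singular ones. Both tasks take time polynomial in the input size and $\log(1/\epsilon)$ (Theorems 4 and 5).

The maximal rank difference, and a subspace attaining it, can already be found in polynomial time by other methods [13, 8]. The new point in Theorem 4 is the convergence of the central path to such a solution at a controlled rate. We make no claim about general monotone SDLCPs.

Section 2 describes the method and Section 3 contains the analysis. Section 4 treats the test problems of [1] and the extremal examples. Section 5 concludes.

**Notation.** Matrices are complex unless stated otherwise. We put $\operatorname{Re}X=(X+X^*)/2$, $\operatorname{Im}X=(X-X^*)/(2i)$ and $X\bullet Y=\operatorname{Re}\operatorname{Tr}(X^*Y)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We call $X$ *accretive* if $\operatorname{Re}X\succ0$. If $\operatorname{Re}Y\succeq\lambda I$ with $\lambda>0$, then

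$$\|Y^{-1}\|\le\frac1\lambda,\qquad \operatorname{Re}(Y^{-1})=Y^{-1}(\operatorname{Re}Y)Y^{-*}=Y^{-*}(\operatorname{Re}Y)Y^{-1}\succeq\frac{\lambda}{\|Y\|^2}I. \tag{4}$$

## 2. A full-step path-following method

We define the path, derive the search directions and state the algorithm.

### 2.1. The central path for positive transformations

The standing assumptions are these.

- **Positivity.** $L$ is a complex-linear map on $\mathbb C^{n\times n}$, and $X\succeq0$ implies $L(X)\succeq0$.
- **Constant term.** $\operatorname{Re}Q\succeq0$.

A positive map on $S^n$ is covered by extending it complex-linearly and applying it to $(X+X^T)/2$. For the maps (2) we simply keep the same formula.

The Russo–Dye theorem gives $\|L(X)\|\le\|L(I)\|\,\|X\|$. We fix a number $\omega>0$ with $\|Q\|\le\omega$ and $\|L(I)\|\le\omega^2$.

**Lemma 1** (Theorem 2.1 in [11]). *For every accretive $C$, the equation $X^{-1}=L(X)+C$ has exactly one accretive solution $\Phi(C)$. The iteration $X\mapsto(L(X)+C)^{-1}$ converges to it from every accretive starting point.*

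The *$\eta$-center* is $X(\eta)=\Phi(Q+\eta I)$. By Lemma 1 it is Hermitian if $Q$ is, and real symmetric for real symmetric data. When $Q=0$, the matrices $X_\mu=\eta X(\eta)$ and $Y_\mu=\eta X(\eta)^{-1}$, with $\mu=\eta^2$, satisfy

$$Y_\mu=L(X_\mu)+\mu I,\qquad X_\mu Y_\mu=\mu I,\qquad X_\mu,Y_\mu\succ0. \tag{5}$$

This is the usual infeasible central path of the homogeneous SDLCP.

### 2.2. The search directions

For an accretive $X$ we define the residual and the proximity measure by

$$R=X^{-1}-L(X)-Q-\eta I,\qquad \delta(X;\eta)=\|R\|/\eta .$$

If $\delta(X;\eta)<1$, then $X=\Phi(Q+\eta I+R)$, so $X$ is an exact center for perturbed data. Given a target $\eta_+$, we remove the perturbation and move the parameter at the same time:

$$C(t)=Q+\eta I+t(\eta_+-\eta)I+(1-t)R .$$

Then $\Phi(C(0))=X$ and $\Phi(C(1))=X(\eta_+)$. Let $\Delta_kX$ and $\Delta_kY$ be the $k$-th Taylor coefficients at $t=0$ of $\Phi(C(t))$ and of its inverse. Comparing powers of $t$ gives, for $k\ge1$,

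$$\begin{cases}\Delta_kY=L(\Delta_kX)+F_k,\\[2pt] \Delta_kX+X\,\Delta_kY\,X=-\displaystyle\sum_{j=1}^{k-1}\Delta_jX\,\Delta_{k-j}Y\,X,\end{cases} \tag{6}$$

where $F_1=(\eta_+-\eta)I-R$ and $F_k=0$ for $k\ge2$.

All these systems have the same coefficient operator $\mathcal N(Z)=Z+XL(Z)X$. For $X\succ0$ it is the operator of the NT system, because the NT scaling matrix of the pair $(X,X^{-1})$ is $X$. The *full step of order $p$* is

$$X_+=X+\Delta_1X+\dots+\Delta_pX .$$

Power-series steps are classical in interior-point methods [21].

### 2.3. The generic algorithm

> **Input:** a target $\eta_*>0$ and a threshold $0<\tau\le1/20$. The update parameter is $\theta=1/2$.
>
> $\eta:=\eta_0:=\max\{\eta_*,2\omega/\tau\}$; $\ X:=I/\eta_0$.
>
> **While** $\eta>\eta_*$ **do**
>
> 1. Set $\eta_+:=\max\{\eta_*,(1-\theta)\eta\}$, $\ \kappa:=1+\omega/\eta$ and $p:=\lceil\log_{3/2}(576\kappa^4/\tau)\rceil$.
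> 2. Factor $\mathcal N$ and solve (6) for $k=1,\dots,p$.
> 3. Set $X:=X_+$ and $\eta:=\eta_+$.

*Figure 1: Algorithm 2.3*

## 3. Complexity analysis

We first show that the algorithm is well defined. We then determine how small $\eta_*$ has to be, and finally combine the two results.

### 3.1. Feasibility of the full step and update of the path parameter

**Lemma 2.** *The map $\Phi$ is holomorphic. If $\operatorname{Re}C\succeq\lambda I$ and $\operatorname{Re}C'\succeq\lambda I$ with $\lambda>0$, then*

$$\|\Phi(C)\|\le1/\lambda,\qquad \|\Phi(C)-\Phi(C')\|\le4\|C-C'\|/\lambda^2 .$$

*The operator $\mathcal N$ is invertible at $X=\Phi(C)$.*

*Proof.* Positivity gives $\operatorname{Re}(L(X)+C)\succeq\lambda I$ for accretive $X$. By (4), the iterates in Lemma 1 and their limit have norm at most $1/\lambda$. The iterates are holomorphic in $C$ and locally uniformly bounded, so Montel's theorem shows that $\Phi$ is holomorphic.

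For $\|F\|=1$ and $|z|\le\lambda/2$ we have $\|\Phi(C+zF)\|\le2/\lambda$. Cauchy's estimate bounds the derivative by $4/\lambda^2$. Integration from $C$ to $C'$ gives the second inequality.

Differentiating $\Phi^{-1}=L(\Phi)+C$ gives $\mathcal N(\Phi'(C)F)=-XFX$ for every $F$. Hence $\mathcal N$ is onto. ∎

In particular,

$$\delta(X;\eta)\le\tau\le\tfrac1{20}\quad\Longrightarrow\quad\|X-X(\eta)\|\le5\tau/\eta . \tag{7}$$

In the next two lemmas $|\eta_+-\eta|\le\eta/2$, and $\tau,\kappa,p$ are as in Figure 1.

**Lemma 3.** *Let $X$ be accretive with $\delta(X;\eta)\le1/20$. Then (6) has a unique solution for every $k$, and for $0\le t\le1$,*

$$\Big\|X+\sum_{k=1}^pt^k\Delta_kX-\Phi(C(t))\Big\|\le\frac{\tau}{36\kappa^4\eta}.$$

*Proof.* Unique solvability follows from Lemma 2. For complex $t$ with $|t|\le3/2$,

$$\operatorname{Re}C(t)\succeq\Big(1-\frac34-\frac52\cdot\frac1{20}\Big)\eta I=\frac\eta8I .$$

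Thus $\Phi(C(t))$ is holomorphic on this disc and bounded there by $8/\eta$. Cauchy's estimate gives

$$\|\Delta_kX\|\le(8/\eta)(2/3)^k. \tag{8}$$

The tail of the series is therefore at most $(16/\eta)(2/3)^p$. The choice of $p$ finishes the proof. ∎

**Lemma 4.** *If $\|X'-X(\eta_+)\|\le\tau/(18\kappa^4\eta)$, then $X'$ is accretive and $\delta(X';\eta_+)\le\tau$.*

*Proof.* Put $\hat X=X(\eta_+)$, $\hat Y=\hat X^{-1}$ and $e=\|X'-\hat X\|$. Since $\|\hat X\|\le2/\eta$,

$$\|\hat Y\|\le\tfrac32\eta+\omega+2\omega^2/\eta\le2\kappa^2\eta .$$

By (4), $\operatorname{Re}\hat X\succeq I/(8\kappa^4\eta)$, so $X'$ is accretive. Also $e\|\hat Y\|\le1/2$, which gives

$$\|X'^{-1}-\hat Y\|\le2\|\hat Y\|^2e\le8\kappa^4\eta^2e .$$

Finally $\|L(X'-\hat X)\|\le\omega^2e\le\kappa^4\eta^2e$. The residual of $X'$ thus has norm at most $9\kappa^4\eta^2e\le\tau\eta/2\le\tau\eta_+$. ∎

**Theorem 1.** *Let $L$ be positive and $\operatorname{Re}Q\succeq0$, and put $\Lambda=\log\big((1+\omega/\eta_*)/\tau\big)$. Algorithm 2.3 stops after $\lceil\log_2(\eta_0/\eta_*)\rceil=O(\Lambda)$ iterations. Each iteration uses one factorization and $O(\Lambda)$ solves, and the implied constants are absolute. The output is accretive and satisfies*

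$$\delta(X;\eta_*)\le\tau,\qquad \|X-X(\eta_*)\|\le5\tau/\eta_* .$$

*If the data and the parameters have rational real and imaginary parts, the algorithm can be run in time polynomial in their encoding length.*

*Proof.* At the start, $\delta(X;\eta_0)\le\omega/\eta_0+\omega^2/\eta_0^2\le\tau$. Lemmas 3 and 4 preserve this bound and accretivity. The counts follow from Figure 1, and the distance bound is (7).

For the last claim, round every entry of $X_+$ to a dyadic number, with error at most $\tau/(36n\kappa^4\eta)$. Lemma 4 still applies, and the iterates have polynomial size.

Within an iteration, the pairs $\Delta_k=(\Delta_kX,\Delta_kY)$ satisfy $\Delta_k=\sum_{j=1}^{k-1}\mathcal B(\Delta_j,\Delta_{k-j})$ for $k\ge2$, where $\mathcal B$ is a rational bilinear map of polynomial size. If $d$ is a common denominator of $\mathcal B$ and $\Delta_1$, then $d^{2k-1}\Delta_k$ is integral by induction. Together with (8), this shows that (6) can be solved exactly in polynomial time. ∎

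### 3.2. The Nesterov–Todd scaling and the end of the path

For the rest of Section 3, $L$ has the form (2) and $Q=iA_0$ with $A_0$ Hermitian. The matrices $A_0,\dots,A_m$ are not all zero. Put

$$b^2=\sum_{a=0}^m\|A_a\|_F^2,\qquad \sigma^2=\frac{b^2}n,\qquad \operatorname{cap}=\inf_{Z\succ0}\frac{\det\sum_{a=0}^mA_aZA_a}{\det Z}.$$

The last quantity is the capacity of Gurvits [10]. Taking $Z=I$ and using the arithmetic–geometric mean inequality gives $\operatorname{cap}\le\sigma^{2n}$. The quantity to be estimated is

$$\gamma=\gamma(\eta)=\eta\operatorname{Tr}\operatorname{Re}X(\eta).$$

Fix $\eta$, and write $X=X(\eta)$ and $Y=X^{-1}$. Let $P\succ0$ be the NT scaling matrix of their Hermitian parts, so that $P(\operatorname{Re}Y)P=\operatorname{Re}X$. With $D=P^{1/2}$, define

$$U=D^{-1}XD^{-1},\qquad V=\operatorname{Re}U,\qquad \bar A_a=DA_aD,\qquad \bar L(Z)=\sum_{a=1}^m\bar A_aZ\bar A_a .$$

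The factorization $X=DUD$ is a form of the balanced polar decomposition of Ajanki, Erdős and Krüger [2]. Parts (i) and (ii) of the next lemma are essentially theirs.

**Lemma 5.**

(i) *$U$ is unitary, $U^*=\eta P+i\bar A_0+\bar L(U)$, and $V-\bar L(V)=\eta P$.*

(ii) *$\bar L$ is self-adjoint for the product $\bullet$, and its spectrum lies in $[-1,1]$.*

(iii) *$\sum_{a=1}^m\|\bar A_a\|_F^2\le n$ and $\operatorname{cap}\cdot(\det P)^2\le5^n$.*

*Proof.* (i) By the choice of $P$, the matrices $U$ and $U^{-1}=DYD$ have the same Hermitian part $V\succ0$. Then (4) gives $UVU^*=V=U^*VU$. So $G=U^*U$ satisfies $GVG=V$, that is, $(V^{1/2}GV^{1/2})^2=V^2$. Uniqueness of the positive square root yields $G=I$. The two identities are the scaled form of (3) and its Hermitian part.

(ii) Self-adjointness holds because the $\bar A_a$ are Hermitian. Every Hermitian $Z$ satisfies $-cV\preceq Z\preceq cV$ for some $c$. Since $\bar L$ is positive and $\bar L(V)\preceq V$, all the matrices $\bar L^j(Z)$ satisfy the same bounds. Hence the powers of $\bar L$ are bounded.

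(iii) The sum equals $I\bullet\bar L(I)$, which is at most $n$ by (ii). From (i) we have $\bar A_0=-\operatorname{Im}U-\bar L(\operatorname{Im}U)$, so $\|\bar A_0\|_F^2\le4n$. Taking $Z=P$ in the definition of the capacity,

$$\operatorname{cap}\cdot(\det P)^2\le\det\sum_{a=0}^m\bar A_a^2\le\Big(\frac1n\sum_{a=0}^m\|\bar A_a\|_F^2\Big)^n\le5^n. \qquad ∎$$

We now seek a lower bound on $\det P$ in terms of $\gamma$. A unitary change of basis does not affect $\sigma$, $\operatorname{cap}$ or $\gamma$. We may therefore assume that $P=\operatorname{Diag}(w_1,\dots,w_n)$ with $w_1\ge\dots\ge w_n$, and we set $w_{n+1}=0$.

Put $\gamma_i=\eta w_iV_{ii}$. Then $0<\gamma_i\le\eta w_i$ and $\sum_i\gamma_i=\gamma$. For integers $k,l$, let

$$T=\{1,\dots,k\},\qquad B=\{n-l+1,\dots,n\},\qquad \gamma_T=\sum_{i\in T}\gamma_i,\qquad \gamma_B=\sum_{i\in B}\gamma_i .$$

The following inequality is the main step.

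**Lemma 6.** *If $k\ge0$, $l\ge1$ and $k+l\le n$, then*

$$\frac{l-k}2+\frac{\gamma_T^2}{4\gamma}-\gamma_B\le\sqrt3\,n\sigma\sqrt{w_{k+1}w_{n-l+1}} .$$

*Proof.* Let $\Pi_T$ and $\Pi_B$ be the coordinate projections onto $T$ and $B$, and put

$$Z=\Pi_TU(I-\Pi_B),\qquad Z'=\Pi_BU^*(I-\Pi_T),\qquad E_a=\Pi_B\bar A_a(I-\Pi_T).$$

Unitarity gives $\|Z\|_F^2=k-\|\Pi_TU\Pi_B\|_F^2$ and $\|Z'\|_F^2=l-\|\Pi_TU\Pi_B\|_F^2$. As $P$ is diagonal and $T\cap B=\emptyset$, we obtain

$$\|Z'\|_F^2-\|Z\|_F^2=l-k,\qquad Z\bullet\eta P=\gamma_T,\qquad Z'\bullet\eta P=\gamma_B. \tag{9}$$

The ordering of the $w_i$ gives

$$\sum_{a=0}^m\|E_a\|_F^2\le n\sigma^2w_{k+1}w_{n-l+1}. \tag{10}$$

We bound $\Gamma=\|Z'\|_F^2-Z'\bullet\bar L(Z)$ from both sides.

*Upper bound.* Since $\|Z'\|_F^2=Z'\bullet U^*$, Lemma 5(i) and (9) yield

$$\Gamma=\gamma_B+Z'\bullet iE_0+Z'\bullet\bar L(U-Z).$$

From $U-Z=(I-\Pi_T)U+\Pi_TU\Pi_B$ we get

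$$\Pi_B\bar A_a(U-Z)\bar A_a(I-\Pi_T)=E_aU\bar A_a(I-\Pi_T)+\Pi_B\bar A_a\Pi_TUE_a .$$

As $\|Z'\|\le1$, the product of $Z'$ with this matrix is at most

$$\|E_a\|_F\big(\|\bar A_a(I-\Pi_T)\|_F+\|\bar A_a\Pi_T\|_F\big)\le\sqrt2\,\|E_a\|_F\|\bar A_a\|_F .$$

Also $Z'\bullet iE_0\le\sqrt n\,\|E_0\|_F$. The Cauchy–Schwarz inequality, Lemma 5(iii) and (10) now give

$$\Gamma\le\gamma_B+\sqrt{3n}\Big(\sum_{a=0}^m\|E_a\|_F^2\Big)^{1/2}\le\gamma_B+\sqrt3\,n\sigma\sqrt{w_{k+1}w_{n-l+1}} .$$

*Lower bound.* With $M=Z+Z'$ and $N=Z-Z'$, expansion and (9) give

$$\Gamma=\frac{l-k}2+\frac14\,M\bullet\big(M-\bar L(M)\big)+\frac14\,N\bullet\big(N+\bar L(N)\big).$$

Both quadratic forms are positive semidefinite by Lemma 5(ii). Apply the Cauchy–Schwarz inequality for the first form to $M$ and $V$. Since $V-\bar L(V)=\eta P$ and $V\bullet\eta P=\gamma$,

$$(\gamma_T+\gamma_B)^2=(M\bullet\eta P)^2\le\gamma\;M\bullet\big(M-\bar L(M)\big).$$

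Hence $\Gamma\ge(l-k)/2+\gamma_T^2/(4\gamma)$. ∎

When $A_0=0$, the square root can be removed.

**Lemma 7.** *If $A_0=0$, then $P=X$ and $\gamma_i=\eta w_i$. For all $0\le k,l\le n$,*

$$l-k+\gamma_T-\gamma_B\le n\sigma^2w_{k+1}w_{n-l+1}.$$

*Proof.* Here $X\succ0$, so $P=X$ and $U=V=I$. The numbers $h_{ij}=w_iw_j\sum_a|(A_a)_{ij}|^2$ are symmetric in $i,j$ and nonnegative. The diagonal of Lemma 5(i) reads $\sum_jh_{ij}=1-\gamma_i$. Subtracting the column sums over $T$ from the row sums over $B$ gives

$$(l-\gamma_B)-(k-\gamma_T)\le\sum_{i\in B,\ j\notin T}h_{ij}\le n\sigma^2w_{k+1}w_{n-l+1}. \qquad ∎$$

**Theorem 2.** *Let $L$ be as in (2), let $Q=iA_0$, and assume $\operatorname{cap}>0$. For $\eta>0$ put $\xi=\eta\sigma^{n-1}/\sqrt{\operatorname{cap}}$. Then*

$$\eta\|\operatorname{Re}X(\eta)\|\le61\,n\,\xi^{1/n}.$$

*If $A_0=0$, then $\eta\|X(\eta)\|\le2n\,\xi^{2/(n+1)}$.*

*Proof.* The left sides are at most $1$ by Lemma 2, so we may assume $\xi\le1$. Then $\eta\le\sigma$, because $\operatorname{cap}\le\sigma^{2n}$.

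Let $g=\min\{1,\gamma\}$, which is an upper bound for $\eta\|\operatorname{Re}X\|$, and let $\alpha=g/(27n\sigma)$. Let $q$ be the number of indices with $\eta w_i\ge g/(8n)$. Then $\sum_{i>q}\gamma_i\le g/8$, and in particular $q\ge1$. We use three estimates.

(a) *If $i\le q$, then $w_i\ge\alpha\sigma/\eta\ge\alpha$.* This follows from the definition of $q$.

(b) *If $i\le j$, $i+j=n+1$ and $j>q$, then $w_iw_j\ge\alpha^2$.* Apply Lemma 6 with $k=i-1$ and $l=i$. Here $\gamma_B\le1/8$, so the left side is at least $3/8\ge\sqrt3\,g/27$.

(c) *If $q<i\le j$ and $i+j=n+2$, then $w_iw_j\ge\alpha^2$.* Apply Lemma 6 with $k=l=i-1$. Here $\gamma_T\ge7\gamma/8$ and $\gamma_B\le\gamma/8$, so the left side is at least $17\gamma/256\ge\sqrt3\,g/27$.

If $2q\le n$, write

$$\det P=w_q\prod_{i<q}(w_iw_{n+1-i})\prod_{i=q+1}^{n+1-q}(w_iw_{n+2-i})^{1/2}.$$

If $2q>n$, write

$$\det P=\prod_{j>q}(w_jw_{n+1-j})\prod_{i=n-q+1}^qw_i,$$

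where the last product is nonempty. In both cases (a)–(c) give $\det P\ge\alpha^n\sigma/\eta$. By Lemma 5(iii), $\alpha\sigma\le\sqrt5\,\xi^{1/n}$. Thus $g\le27\sqrt5\,n\xi^{1/n}$, which proves the first bound.

Now let $A_0=0$. From $L(X)\preceq X^{-1}$ we get $\operatorname{cap}\cdot(\det X)^2\le1$. If $w_n>w_1/2$, then

$$\eta w_1\le2\eta\operatorname{cap}^{-1/(2n)}\le2\xi\le2\xi^{2/(n+1)}.$$

Otherwise, apply Lemma 7 with $l=k$ for $1\le k\le n-1$. Since $\gamma_T-\gamma_B\ge\eta(w_1-w_n)$, it gives $\eta w_1\le2n\sigma^2w_{k+1}w_{n-k+1}$. The product of these $n-1$ inequalities is

$$(\eta w_1)^{n-1}\le(2n\sigma^2)^{n-1}(\det X)^2/w_1^2 .$$

Hence $(\eta w_1)^{n+1}\le(2n)^{n-1}\xi^2$. ∎

To remove the assumption $\operatorname{cap}>0$, we recall some known facts. Let $s_1,\dots,s_m$ be free standard semicircular elements in a von Neumann algebra with a faithful normal tracial state $\varphi$. Put

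$$S=A_0\otimes1+\sum_{a=1}^mA_a\otimes s_a,$$

and let $\nu$ be the distribution of $S$ with respect to $\frac1n\operatorname{Tr}\otimes\varphi$.

Let $\rho$ be the *inner rank* of the pencil $A(x)=A_0+\sum_aA_ax_a$. This is the least integer for which $A(x)$ is the product of an $n\times\rho$ and a $\rho\times n$ matrix of noncommutative polynomials.

**Property 1.**

1. $X(\eta)=(\mathrm{id}\otimes\varphi)\big[(\eta+iS)^{-1}\big]$ [11, 20].
2. The inner rank of a polynomial matrix equals its rank over the free skew field [4].
3. If the map $Z\mapsto\sum_{a=0}^mA_aZA_a$ decreases the rank of no $Z\succeq0$, then $\operatorname{cap}>0$ [10]. If in addition the $A_a$ have integer entries, then $\operatorname{cap}\ge1$ [18].
4. Let $\Pi$ be a projection, and let $f$ be continuous and increasing on $[0,\infty)$ with $f(0)=0$. Then the trace of $f(|\Pi S\Pi|)$ is at most that of $f(|S|)$ [7].

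By item 1,

$$\eta\operatorname{Re}X(\eta)=(\mathrm{id}\otimes\varphi)\Big[\frac{\eta^2}{\eta^2+S^2}\Big],\qquad \gamma(\eta)=n\int\frac{\eta^2}{\eta^2+x^2}\,d\nu(x). \tag{11}$$

So $\eta\operatorname{Re}X(\eta)$ decreases, as $\eta\downarrow0$, to a matrix $X^\circ\succeq0$ with $\operatorname{Tr}X^\circ=n\nu(\{0\})$.

We also need an elementary bound on $\rho$. Given $Z\succeq0$, let $\Pi$ and $\Pi'$ project onto the ranges of $Z$ and of $\sum_{a=0}^mA_aZA_a$. Then $A(x)=\Pi'A(x)\Pi+A(x)(I-\Pi)$, and therefore

$$\operatorname{rank}Z-\operatorname{rank}\sum_{a=0}^mA_aZA_a\le n-\rho. \tag{12}$$

**Theorem 3.** *Let $A_0,\dots,A_m$ be Hermitian and not all zero. Put $\beta=1/\rho$ if $A_0\ne0$, and $\beta=2/(\rho+1)$ if $A_0=0$. Then $\operatorname{Tr}X^\circ=n-\rho$, and there is a constant $K$ such that, for all $\eta,r>0$,*

$$\operatorname{Tr}\big(\eta\operatorname{Re}X(\eta)-X^\circ\big)\le K\eta^\beta,\qquad \nu(\{0<|x|\le r\})\le\frac{2K}n\,r^\beta .$$

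*For integer matrices one may take $K=61\rho^2b$ if $A_0\neq0$, and $K=2\rho b^2$ if $A_0=0$.*

The formula for $\operatorname{Tr}X^\circ$ is known [19]. The two estimates are the new part.

*Proof.* Choose a set $J$ of $\rho$ rows of $A(x)$ that are independent over the free skew field. The inner rank is invariant under taking adjoints, and $A(x)$ is Hermitian. So the columns indexed by $J$ are independent too, and they span all the columns. It follows that the principal submatrix $A_J(x)$ has rank $\rho$.

By (12), applied to $A_J$, and Property 1.3, the capacity of $A_J$ is positive. We mark the quantities that belong to $A_J$ with the subscript $J$.

Let $f(x)=x^2/(\eta^2+x^2)$, so that $n-\gamma(\eta)=(\operatorname{Tr}\otimes\varphi)f(|S|)$. The operator $S$ factors through matrices of size $\rho$, so its support projection has trace at most $\rho$. Together with Property 1.4, this gives

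$$\rho-\gamma_J(\eta)\le n-\gamma(\eta)\le\rho,\qquad\text{that is,}\qquad 0\le\gamma(\eta)-(n-\rho)\le\gamma_J(\eta).$$

Theorem 2, applied in order $\rho$, gives $\gamma_J\le61\rho^2\xi_J^{1/\rho}$, and $\gamma_J\le2\rho^2\xi_J^{2/(\rho+1)}$ when $A_0=0$. This proves the trace formula and the first estimate. The second follows from (11) with $\eta=r$, because the integrand is at least $1/2$ on $[-r,r]$.

For integer matrices $\operatorname{cap}_J\ge1$. Hence $\sigma_J\ge1$ and $\xi_J\le\eta\sigma_J^{\rho-1}$. Since $\rho\sigma_J^2\le b^2$, the stated values of $K$ follow. ∎

### 3.3. Iteration bounds

**Theorem 4.** *Let $Q=0$, and let $L$ be as in (2) with symmetric integer matrices $A_a$, not all zero. The path (5) converges to a solution $(X^\circ,Y^\circ)$ of (1), and*

$$\|X_\mu-X^\circ\|\le2\rho b^2\mu^{1/(\rho+1)} .$$

*This solution maximizes $\operatorname{rank}X-\operatorname{rank}L(X)$ over all $X\succeq0$. For $0<\epsilon\le1/2$, Algorithm 2.3 yields a matrix within distance $\epsilon$ of $X^\circ$ after $O(n\log(nb/\epsilon))$ iterations, in time polynomial in the input size and $\log(1/\epsilon)$.*

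*Proof.* The estimate is Theorem 3 with $\mu=\eta^2$. Passing to the limit in (5) gives $Y^\circ=L(X^\circ)$ and $X^\circ Y^\circ=0$.

Let $k=\operatorname{rank}X^\circ$ and $l=\operatorname{rank}Y^\circ$, so that $k+l\le n$. The eigenvalues of $X_\mu$ are $\eta w_i$, and those of $Y_\mu$ are $\eta/w_i$. Hence, as $\eta\to0$,

$$\gamma_T\to n-\rho,\qquad \gamma_B\to0,\qquad \eta w_{k+1}\to0,\qquad w_{n-l+1}/\eta=O(1).$$

In the limit, Lemma 7 gives $k-l\ge n-\rho$. By (12) this is the largest possible value.

For the last claim we may assume that $\epsilon$ is a power of $1/2$. Run the algorithm with $\omega=\lceil b\rceil$, $\tau=\epsilon/20$ and $\eta_*=(\epsilon/(4nb^2))^n$. Since $\beta\ge1/n$, Theorems 1 and 3 give

$$\|\eta_*X-X^\circ\|\le5\tau+2nb^2\eta_*^{1/n}\le\epsilon .$$

The iteration and time bounds follow from Theorem 1. ∎

The same path yields the spectral distribution function on the real axis itself.

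**Theorem 5.** *Let $A_0,\dots,A_m$ be rational symmetric matrices, let $E$ be rational, and let $0<\epsilon\le1/2$. One can compute $\nu(\{E\})$ exactly, and $\nu((-\infty,E])$ with error at most $\epsilon$, in deterministic time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* Subtract $EI$ from $A_0$ and clear denominators. We may then assume that $E=0$ and that the matrices are integral and not all zero. Let $\omega$ be the least power of two with $\omega\ge b$. Run the algorithm with $\eta_*=\tau=2^{-h}$, where $h\ge5$ is fixed below. It makes $H=2h+\log_2(2\omega)$ iterations, and each one halves $\eta$.

By Theorems 1 and 3, $\eta_*\operatorname{Tr}\operatorname{Re}X$ differs from the integer $n\nu(\{0\})$ by at most $5n\tau+K\tau^{1/n}$. Once this is below $1/2$, rounding gives the atom.

Put $\Sigma=\int\operatorname{sign}x\,d\nu(x)$. Since $\nu((-\infty,0])=(1+\nu(\{0\})-\Sigma)/2$, it remains to compute $\Sigma$. By Property 1.1,

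$$\Sigma':=-\frac2{\pi n}\int_{\eta_*}^{\eta_0}\operatorname{Tr}\operatorname{Im}X(\eta)\,d\eta=\frac2\pi\int\Big(\arctan\frac x{\eta_*}-\arctan\frac x{\eta_0}\Big)d\nu(x).$$

The second arctangent contributes at most $b/\eta_0\le\tau$, because $\int x^2d\nu=\sigma^2\le b^2$. For $x\ne0$ we have $|\operatorname{sign}x-\frac2\pi\arctan(x/\tau)|\le\min\{1,\tau/|x|\}$. Splitting the integral at $|x|=\sqrt\tau$ and using Theorem 3,

$$|\Sigma-\Sigma'|\le\tau+\sqrt\tau+2K\tau^{1/(2n)} .$$

Consider the iteration from $\eta$ to $\eta/2$. By Lemmas 2 and 3, the polynomial $X+\sum_{k\le p}t^k\Delta_kX$ lies within $21\tau/\eta$ of $X(\eta-t\eta/2)$ for $0\le t\le1$. Integrating these polynomials exactly therefore gives $\Sigma'$ with error at most $11H\tau$.

For a suitable $h=O(n\log(nb/\epsilon))$, all these errors together are below $\epsilon/2$. This leaves room to approximate $\pi$, and Theorem 1 gives the running time. ∎

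## 4. Examples

We first return to the two problems that motivated this work. We then show that the exponents in Theorems 2 and 3 cannot be increased.

**Problem 1: the test problems of [1].** Their transformations are $L(X)=\frac12(CX+XC)$ with $C\succ0$, and $L(X)=AXA$ with $A\succ0$. The respective inverses,

$$L^{-1}(Y)=2\int_0^\infty e^{-tC}Ye^{-tC}\,dt,\qquad L^{-1}(Y)=A^{-1}YA^{-1},$$

are positive.

Suppose that the solution $\tilde X$ of (1) is positive definite, as it is in both reported instances. Then $L(\tilde X)+Q=0$, and the linear constraint reads $X=L^{-1}(Y)+\tilde X$. Define the positive map

$$L'(Z)=\tilde X^{-1/2}L^{-1}\big(\tilde X^{-1/2}Z\tilde X^{-1/2}\big)\tilde X^{-1/2}.$$

With $\eta=\mu^{-1/2}$ and $Z=\eta\tilde X^{1/2}Y\tilde X^{1/2}$, the centering condition $XY=\mu I$ becomes $Z^{-1}=L'(Z)+\eta I$. Lemmas 3 and 4 allow $\eta_+=3\eta/2$. So for such problems a full step of order $p$ multiplies $\mu$ by $4/9$, in every dimension.

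**Problem 2: the exponent $1/n$.** Let $m=1$. Let $A_1$ have ones in the positions with $i+j=n+1$, and let $A_0$ have ones in the positions with $i+j=n+2$. All other entries are zero. Since $A_1$ is orthogonal, $\operatorname{cap}\ge1$, and $\rho=n$.

For real $x$, the matrix $A_1(A_0+xA_1)$ is a Jordan block with eigenvalue $x$. For $x\neq0$ its inverse has an entry $\pm x^{-n}$, so $A_0+xA_1$ has an eigenvalue of modulus at most $|x|^n$. The measure $\nu$ is the average of the eigenvalue distributions of these matrices over a semicircular $x$. The semicircular density exceeds $1/4$ on $[-1,1]$. Hence, for $0<r\le1$,

$$\nu(\{0<|x|\le r\})\ge\frac{r^{1/n}}{2n},\qquad \gamma(r)\ge\frac{r^{1/n}}4 .$$

**Problem 3: the exponent $2/(n+1)$.** This example is a variance profile of the kind studied in [16], and we include a direct verification. Let $A_0=0$, $A_n=e_ne_n^T$, and $A_i=e_ie_{i+1}^T+e_{i+1}e_i^T$ for $1\le i<n$. The sum of the $A_i$ with odd $i$ is a permutation matrix, so $\rho=n$ and $\operatorname{cap}>0$.

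The map $L$ preserves diagonal matrices, so $X(\eta)=\operatorname{Diag}(x_1,\dots,x_n)$ by Lemma 1. Put $y_0=0$, $y_n=x_n^2$, and $y_i=x_ix_{i+1}$ for $1\le i<n$. Then (3) reads

$$\eta x_i+y_{i-1}+y_i=1,\qquad i=1,\dots,n .$$

Subtracting consecutive equations gives $y_{2j}\le\eta(x_1+x_3+\dots+x_{2j-1})\le\gamma$, and then $y_{2j+1}\ge1-\gamma$. Moreover,

$$x_1^2=y_n^{(-1)^{n-1}}\prod_{i=1}^{n-1}y_i^{2(-1)^{i-1}} .$$

The odd-indexed factors have total exponent $n$, and the even-indexed ones have total exponent $-(n-1)$. If $\gamma\le1/2$, it follows that

$$\gamma^2\ge\eta^2x_1^2\ge\eta^22^{-n}\gamma^{-(n-1)} .$$

Therefore $\gamma(\eta)\ge\frac12\eta^{2/(n+1)}$ for all $\eta\le1$. By (11), no bound $\nu([-r,r])=O(r^{\beta'})$ with $\beta'>2/(n+1)$ can hold either.

Padding Problems 2 and 3 with zero rows and columns shows that the exponents of Theorem 3 are attained for every $1\le\rho\le n$.

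## 5. Conclusion and future works

When $L$ is positive and $\operatorname{Re}Q\succeq0$, the central path can be followed with a constant update and a number of linear systems that does not depend on $n$. For sums of two-sided transformations with a skew-Hermitian constant term, the NT scaling also gives the exact worst-case exponent at the end of the path. This exponent is of order $1/n$. The dimension therefore enters the iteration count of Theorem 4 only through the length of the path, and polynomially many bits of precision suffice.

Two questions remain. The first is whether first-order steps can replace the power-series steps and bring the number of linear systems from $O(\Lambda^2)$ down to $O(\Lambda)$. The second is to find the exponent of each individual pencil, as [16] does for variance profiles.

## References

[1] Achache, M. and Tabchouche, N. (2018). A full Nesterov-Todd step primal-dual path-following interior-point algorithm for semidefinite linear complementarity problems. Croatian Operational Research Review, 9, 37–50.

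[2] Ajanki, O., Erdős, L. and Krüger, T. (2019). Stability of the matrix Dyson equation and random matrices with correlations. Probability Theory and Related Fields, 173, 293–373.

[3] Allen-Zhu, Z., Garg, A., Li, Y., Oliveira, R. and Wigderson, A. (2018). Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. Proceedings of STOC 2018.

[4] Cohn, P. M. (2006). Free Ideal Rings and Localization in General Rings. Cambridge University Press.

[5] Collins, B., Kitagawa, Y., Miyagawa, A., Yuan, W. and Zhong, P. (2026). Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785.

[6] Cordero-Grande, L. (2018). MIXANDMIX: numerical techniques for the computation of empirical spectral distributions of population mixtures. arXiv:1812.05575.

[7] Fack, T. and Kosaki, H. (1986). Generalized s-numbers of τ-measurable operators. Pacific Journal of Mathematics, 123, 269–300.

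[8] Franks, C., Soma, T. and Goemans, M. X. (2023). Shrunk subspaces via operator Sinkhorn iteration. Proceedings of SODA 2023.

[9] Garg, A., Gurvits, L., Oliveira, R. and Wigderson, A. (2020). Operator scaling: theory and applications. Foundations of Computational Mathematics, 20, 223–290.

[10] Gurvits, L. (2004). Classical complexity and quantum entanglement. Journal of Computer and System Sciences, 69, 448–484.

[11] Helton, J. W., Rashidi Far, R. and Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. International Mathematics Research Notices. arXiv:math/0703510.

[12] Hoffmann, J., Mai, T. and Speicher, R. (2023). Computing the noncommutative inner rank by means of operator-valued free probability theory. arXiv:2308.03667.

[13] Ivanyos, G., Qiao, Y. and Subrahmanyam, K. V. (2018). Constructive non-commutative rank computation is in deterministic polynomial time. Computational Complexity, 27, 561–593.

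[14] Kargin, V. (2026). An algebraic characterization of non-singular matrix semicircles. arXiv:2604.23089.

[15] Kojima, M., Shindoh, S. and Hara, S. (1997). Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. SIAM Journal on Optimization, 7, 86–125.

[16] Krüger, T. and Renfrew, D. (2021). Singularity degree of structured random matrices. arXiv preprint.

[17] Kunisky, D. (2026). Lehner's operator norm formulas, semidefinite programming, and spiked matrix models. arXiv:2606.14687.

[18] Mai, T. and Speicher, R. (2024). Fuglede–Kadison determinants of matrix-valued semicircular elements. arXiv preprint.

[19] Mai, T., Speicher, R. and Yin, S. (2023). The free field: realization via unbounded operators and Atiyah property. Journal of Functional Analysis, 285.

[20] Mingo, J. A. and Speicher, R. (2017). Free Probability and Random Matrices. Springer.

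[21] Monteiro, R. D. C., Adler, I. and Resende, M. G. C. (1990). A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Mathematics of Operations Research, 15, 191–214.

[22] Nesterov, Y. E. and Todd, M. J. (1997). Self-scaled barriers and interior-point methods for convex programming. Mathematics of Operations Research, 22, 1–42.

[23] Shlyakhtenko, D. and Skoufranis, P. (2015). Freely independent random variables with non-atomic distributions. Transactions of the American Mathematical Society, 367, 6267–6291.

[24] Sturm, J. F. (2000). Error bounds for linear matrix inequalities. SIAM Journal on Optimization, 10, 1228–1248.
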